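# Stable Independence: Structure for Binary Variables and Complexity of Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence statement is stable if it continues to hold whichever further variables are observed. We prove that, if these further variables are binary, a statement is stable exactly when, for each value of its conditioning variables, the distribution falls apart into two independent parts, one for either side. A single ternary variable can destroy this property. For arbitrary finite domains, we show that the stable part of a distribution with $m$ possible configurations is described by at most $\binom m2$ sets of variables, computable from its table in polynomial time.

We also study the identification of stable statements in Bayesian networks. In a strictly positive binary network, stability given $k$ variables can be decided in time $2^k$ times a polynomial, although deciding one ordinary marginal independence is $\mathrm{C_=P}$-complete. For general binary networks the problem is in $\Pi_2^p$, and is hard for that class under randomised reductions. With ternary variables and zero probabilities allowed, it is $\mathrm{C_=P}$-complete.

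## 1 Introduction

A probabilistic system receives its evidence piece by piece, and each observation may destroy an independence on which its computations rely. Independences that no observation can destroy are therefore of special interest. Matúš [6] studied relations in which every statement has this property. De Waal and van der Gaag [16] called such statements *stable* and used them to represent independence relations more compactly. Niepert, Van Gucht and Gyssens [7] subsequently axiomatised implication among stable statements and proved it coNP-complete.

This work concerns reasoning with statements that are already known to be stable. De Waal and van der Gaag noted that recognising such a statement directly takes exponentially many checks, and left the design of a better method open. Behind this lies a more basic question: what must a distribution look like for an independence to withstand all observations?

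Answers are known in special cases. If $X$ and $Y$ are independent both marginally and given one binary variable, then that variable is independent of $X$ or of $Y$. This is the classical property of weak transitivity [2, 8]. Becker, Geiger and Meek [1] used a related property to determine the independences of strictly positive binary tree models. For regular Gaussian distributions, Soh and Tatikonda [11] showed how to test whether an independence stems from graph separation.

In this paper we answer the question for any number of binary variables, without assuming positivity or a graphical model. Stability then has only one cause: given the conditioning values, the remaining variables divide into two independent groups. The groups may depend on those values, so stability is a form of context-specific independence in the sense of [3]. For arbitrary finite domains we show that instability is always witnessed by two configurations of positive probability. These results lead to algorithms for distributions given by independence tests, by a table or by a Bayesian network. Lower bounds show that, for tests and for networks, the restriction to two values is essential.

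Section 2 recalls the concept of stability. Section 3 contains the structure theorem and Section 4 the representation of the stable part. Section 5 gives the algorithms and Section 6 the complexity results for networks. Section 7 concludes.

## 2 Stability Revisited

We consider a set $N$ of $n$ variables, each with finitely many values, and a distribution $P$ over $N$. The configurations of positive probability form the *support* of $P$. We write $XY$ for $X\cup Y$. A triplet $\langle X,Y|Z\rangle$ consists of pairwise disjoint subsets of $N$, with $X$ and $Y$ non-empty. It *holds* if $X$ and $Y$ are independent given $Z$ under $P$. For a given triplet, $W$ always denotes $N\setminus XYZ$.

**Definition 2.1** *The triplet $\langle X,Y|Z\rangle$ is* stable *if $\langle X,Y|K\rangle$ holds for all $K$ with $Z\subseteq K\subseteq ZW$. The stable triplets form the* stable part *of $P$.*

The stable part is closed under symmetry, decomposition and composition [16, Lemmas 3.2 and 3.4]. This gives the following reduction to single variables.

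**Lemma 2.2** *The triplet $\langle X,Y|Z\rangle$ is stable iff $\langle x,y|Z\rangle$ is stable for all $x\in X$ and $y\in Y$.*

A *context* is an assignment of values to a subset of $N$, called its *domain*. We write $\tau\supseteq\rho$ if the context $\tau$ extends $\rho$. For a context $\rho$ avoiding $XY$, values $a\ne a'$ of $X$ and values $b\ne b'$ of $Y$, we put

$$\delta(\rho)=P(a,b,\rho)\,P(a',b',\rho)-P(a,b',\rho)\,P(a',b,\rho).$$

Then $\langle X,Y|K\rangle$ holds iff all these minors vanish for all contexts with domain $K$.

## 3 Stability and Splitting

We begin with an evident sufficient condition for stability.

**Definition 3.1** *Let $z$ be a value of $Z$ with $P(z)>0$. A* split *at $z$ is a partition of $N\setminus Z$ into two sets that are independent under $P(\cdot\,|z)$. The triplet $\langle X,Y|Z\rangle$* splits *if at every such $z$ there is a split with $X$ on one side and $Y$ on the other.*

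For two splits at $z$, the four intersections of their sides are mutually independent. Hence $N\setminus Z$ has a unique finest partition into mutually independent sets, which we call the *blocks* at $z$. A triplet splits iff no block, at any $z$, meets both $X$ and $Y$.

To treat all observations at once, we give each $i\in W$ a vector $t_i$ of indeterminates $t_{i,r}$, one for each value $r$ of $i$. Let $F^z(t)$ be the matrix with entries

$$F^z_{ab}(t)=\sum_{w}P(a,b,z,w)\prod_{i\in W}t_{i,w_i},$$

where $a$, $b$ and $w$ range over the values of $X$, $Y$ and $W$. For non-negative $t$, this is the unnormalised distribution of $XY$ given $z$ and uncertain evidence with likelihood vectors $t_i$. If $t_i$ is the indicator vector of a set of values, the evidence is the *finding* that $i$ takes a value in that set. We say that the triplet *survives* $t$ if $F^z(t)$ has rank at most one for every $z$.

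**Lemma 3.2** *For arbitrary finite domains, the following are equivalent:*

- *(a) $\langle X,Y|Z\rangle$ splits;*
- *(b) $\langle X,Y|Z\rangle$ survives every $t$;*
- *(c) $\langle X,Y|Z\rangle$ survives all findings that confine each variable of $W$ to one or two values.*

*Proof.* Under (a), the sum defining $F^z_{ab}$ is a product of a factor depending on $a$ and a factor depending on $b$. This gives (b), and (b) implies (c).

Assume (c), fix $z$ with $P(z)>0$, and write $F=F^z$. A $2\times2$ minor of $F$ is a quadratic form in each vector $t_i$ separately. A quadratic form that vanishes at all unit vectors and at all sums of two distinct unit vectors is zero. Applying this to one variable of $W$ after another shows that all $2\times 2$ minors of $F$ vanish identically.

The matrix $F$ thus has rank one over the field of rational functions. Take a non-zero column and divide it by the greatest common divisor of its entries, obtaining a vector $\alpha$ of polynomials. Column $b$ of $F$ equals $\beta_b\alpha$ for some rational function $\beta_b$. The reduced denominator of $\beta_b$ divides every entry of $\alpha$ and is therefore constant. So $F_{ab}=\alpha_a\beta_b$, with both factors polynomials.

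If indeterminates from $t_i$ occurred both in some $\alpha_a$ and in some $\beta_b$, then $F_{ab}$ would have degree at least two in $t_i$. This is impossible. Hence $W$ has a partition into $W_1$ and $W_2$ such that $\alpha$ involves only $W_1$ and $\beta$ only $W_2$. Substituting the indicator vectors of a value $w$ gives

$$P(a,b,z,w)=\alpha_a(w_{W_1})\,\beta_b(w_{W_2}).$$

So $XW_1$ and $YW_2$ form a split at $z$. $\square$

The step from identically vanishing minors to a factorisation is a matrix version of a known criterion for factoring multilinear polynomials [10]. What matters here is that, for binary variables, ordinary observations already force these identities.

**Theorem 3.3** *Suppose that all variables outside $XYZ$ are binary. Then $\langle X,Y|Z\rangle$ is stable iff it splits.*

*Proof.* For a binary variable, a finding with one value is an observation, and a finding with two values leaves the variable unobserved. Condition (c) of Lemma 3.2 is therefore precisely Definition 2.1. $\square$

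By (b), splitting implies stability for all domains. The converse fails with one ternary variable. Let $x,y$ be independent fair bits, and let $w=0$ if $x=0$ and $w=1+y$ otherwise. Since $w$ determines $x$, the triplet $\langle x,y|\varnothing\rangle$ is stable. It does not split, as $w$ is independent of neither $x$ nor $y$.

For binary variables, robustness against observations now coincides with robustness against reweighting the values of individual variables.

**Corollary 3.4** *Let all variables be binary. For positive vectors $t_i$, $i\in N$, let $P_t(u)\propto P(u)\prod_i t_{i,u_i}$. Every stable triplet of $P$ holds in every $P_t$. For almost all $t$, no other triplet holds in $P_t$.*

*Proof.* The factors for $X$, $Y$ and $Z$ only rescale rows, columns and entire matrices. So a triplet holds in $P_t$ iff it survives $(t_i)_{i\in W}$. A stable triplet always does. For any other triplet some minor is a non-zero polynomial, and its zeros form a null set. $\square$

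The theorem also determines the possible patterns of stability for a fixed conditioning set.

**Corollary 3.5** *Let all variables be binary and fix $Z$. A graph on $N\setminus Z$ consists, for some $P$, of the pairs $x,y$ for which $\langle x,y|Z\rangle$ is not stable, iff it is a union of at most $2^{|Z|}$ graphs that are each a disjoint union of cliques.*

*Proof.* By Theorem 3.3, the edges are the pairs that share a block at some $z$. Conversely, take $Z$ uniform. At each $z$, any partition can be realised by letting every part consist of copies of its own fair bit. $\square$

In particular, if $\langle x,y|\varnothing\rangle$ is stable in a binary distribution, then for every further variable $w$ so is $\langle x,w|\varnothing\rangle$ or $\langle w,y|\varnothing\rangle$.

As another example, consider an Ising model with finite parameters and non-zero couplings on the edges of a graph $G$. Adjacent variables are dependent given any value of all the others, so the blocks at every $z$ are the components of $G-Z$. The stable triplets are thus exactly the separations of $G$, with no exceptional parameter values.

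## 4 Representation of the Stable Part

We return to arbitrary finite domains. For configurations $u,v$, let $u\wedge v$ be the context formed by the values on which they agree. The complement of its domain is their *disagreement set*.

Fix variables $x,y$ and values $a\ne a'$, $b\ne b'$. Put

$$c(u,v)=\begin{cases}P(u)P(v)&\text{if }(u_x,u_y,v_x,v_y)=(a,b,a',b'),\\-P(u)P(v)&\text{if }(u_x,u_y,v_x,v_y)=(a,b',a',b),\\0&\text{otherwise.}\end{cases}$$

For contexts $\tau$ avoiding $x$ and $y$, let $\gamma(\tau)=\sum_{u\wedge v=\tau}c(u,v)$. Expanding the products in $\delta$ gives

$$\delta(\rho)=\sum_{u,v\,\supseteq\,\rho}c(u,v)=\sum_{\tau\supseteq\rho}\gamma(\tau).\tag{1}$$

**Lemma 4.1** *If $\delta$ vanishes on all proper extensions of $\rho$, then $\delta(\rho)=\gamma(\rho)$. Moreover, $\langle x,y|Z\rangle$ is stable iff $\gamma(\tau)=0$ for all $a,a',b,b'$ and all $\tau$ whose domain contains $Z$.*

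*Proof.* Consider a family of contexts that is closed under extension. By (1) and downward induction on the size of the domain, $\delta$ vanishes on the family iff $\gamma$ does. Both claims follow. $\square$

The function $\gamma$ is supported on the contexts $u\wedge v$ with $u,v$ in the support of $P$. This suggests representing the stable part by disagreement sets.

**Definition 4.2** *A* witness *of $P$ is the disagreement set $D$ of two distinct configurations in the support, such that no triplet $\langle i,j|N\setminus D\rangle$ with distinct $i,j\in D$ is stable.*

**Theorem 4.3** *Let $P$ have $m$ configurations in its support. Then $P$ has at most $\binom m2$ witnesses, and $\langle X,Y|Z\rangle$ is stable iff every witness that meets both $X$ and $Y$ also meets $Z$.*

*Proof.* The bound is immediate. Suppose that the triplet is stable and that a set $D$ contains $i\in X$ and $j\in Y$ but misses $Z$. By Lemma 2.2, $\langle i,j|Z\rangle$ is stable, and hence so is $\langle i,j|N\setminus D\rangle$. Thus $D$ is not a witness.

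Now suppose that the triplet is not stable. By Lemma 2.2 there are $x\in X$, $y\in Y$ and $K\supseteq Z$ such that $\langle x,y|K\rangle$ fails. Take $K$ maximal with this property, and let $D=N\setminus K$. For suitable values and a context $\rho$ with domain $K$, Lemma 4.1 gives $\gamma(\rho)=\delta(\rho)\ne0$. So $D$ is the disagreement set of two configurations in the support. It meets $X$ and $Y$ and misses $Z$.

It remains to show that $\langle i,j|K\rangle$ cannot be stable for distinct $i,j\in D$. Suppose it is. Clearly $\{i,j\}\ne\{x,y\}$. If the two pairs overlap, say $i=x$, then $\langle x,j|K\rangle$ holds, and $\langle x,y|Kj\rangle$ holds by maximality. Contraction and decomposition give $\langle x,y|K\rangle$, a contradiction.

If the pairs are disjoint, we use Studený's identity for conditional mutual information [12], which is checked by expanding into entropies:

$$\begin{aligned}&I(x;y|K)+I(x;y|Kij)+I(i;j|Kx)+I(i;j|Ky)\\&\qquad=I(x;y|Ki)+I(x;y|Kj)+I(i;j|K)+I(i;j|Kxy).\end{aligned}$$

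The right-hand side is zero, by the maximality of $K$ and the stability of $\langle i,j|K\rangle$. All terms are non-negative, so $I(x;y|K)=0$. This is again a contradiction. $\square$

Stable relations were already described by families of sets in [7]. The new point is that the sets can be taken from pairs in the support of the given distribution. In this respect the theorem is a probabilistic counterpart of the two-tuple lemma for database dependencies [9].

Witnesses can be far fewer than the maximally s-dominant triplets of [16], that is, the stable triplets in which neither side can be enlarged and $Z$ cannot be reduced. Take binary variables $x,y,a_1,b_1,\dots,a_r,b_r$. Let the support consist of the zero configuration and the $r$ indicator vectors of the sets $\{x,y,a_i,b_i\}$. Then $\langle x,y|Z\rangle$ is stable iff $Z$ meets every pair $\{a_i,b_i\}$. There are at least $2^r$ maximally s-dominant triplets, but at most $\binom{r+1}2$ witnesses.

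## 5 Identification Algorithms

We consider three ways in which a distribution may be given. All probabilities in an input are rational.

### 5.1 Independence tests

**Theorem 5.1** *If all variables are binary, the stability of all triplets with conditioning set $Z$ can be decided with at most $\binom n2$ tests of independence given $Z=z$ for each value $z$. For $Z=\varnothing$ these are tests of ordinary triplets.*

*If variables may have three values, any deterministic method that decides the stability of $\langle x,y|\varnothing\rangle$ by testing triplets needs at least $2^{n-2}-1$ tests in the worst case, even for strictly positive distributions.*

*Proof.* For the first claim it suffices, by Theorem 3.3, to find the blocks at $z$. Suppose that the blocks of the marginal on a set $V$ are known, and add a variable $v$. A new block not containing $v$ is a union of old blocks. Each of these is then independent of all other variables of $Vv$, so the union consists of one old block. Hence the old blocks that are independent of the rest of $Vv$ remain blocks, and all others merge with $v$. This takes at most $|V|$ tests.

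For the second claim, let the variables of $W=N\setminus\{x,y\}$ be independent and uniform on $\{-1,0,1\}$. Given their value $w$, let $x$ and $y$ be independent bits with

$$P(x=1|w)=\tfrac13+\tfrac13[w=0],\qquad P(y=1|w)=\tfrac12+h(w),$$

where $|h|<\frac12$ and brackets denote an indicator.

If a non-zero value is observed in $W$, then $x$ is independent of everything else. If zeros are observed on $K\subseteq W$, the covariance of $x$ and $y$ is a positive multiple of

$$\lambda_K(h)=h(0)-\mathbb E[h\mid w_K=0].$$

So $\langle x,y|K\rangle$ holds iff $\lambda_K(h)=0$. The functionals $\lambda_K$ with $K\ne W$ are linearly independent: on the indicator of a point with zero set $J\neq W$, the functional $\lambda_K$ is non-zero iff $K\subseteq J$.

Let $L$ be their common kernel. Every other triplet with singleton sides that mentions $y$ fails for some $h\in L$. For $i,j\in W$:

- $\langle y,i|S\rangle$ fails for $h=w_i/4$;
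- $\langle i,j|S\rangle$ with $y\in S$ fails for $h=w_iw_j/4$, by the minor for the values $\pm1$;
- $\langle x,i|S\rangle$ with $y\in S$ fails for $h=0$, when zeros are observed on $S\setminus y$.

Each failure is the non-vanishing of a polynomial in $h$. Hence all of them occur for a generic small $h_0\in L$, and for all $h$ near $h_0$. A triplet with a larger side that mentions $y$ implies one of the listed triplets, so it fails as well. Triplets not mentioning $y$ are unaffected by $h$.

For each $K\ne W$, perturb $h_0$ so that only $\lambda_K$ becomes non-zero. Up to symmetry, this changes the status of $\langle x,y|K\rangle$ and of no other triplet. To declare $\langle x,y|\varnothing\rangle$ stable for $h_0$, a method must therefore test all these $2^{n-2}-1$ triplets. $\square$

### 5.2 Tables

**Theorem 5.2** *For arbitrary finite domains, the witnesses of $P$ can be computed in polynomial time from a list of the configurations in its support and their probabilities.*

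*Proof.* For each pair $x,y$, take the ordered pairs $(u,v)$ in the support that differ at both $x$ and $y$. Group them by $u\wedge v$, $u_x$, $v_x$ and $\{u_y,v_y\}$. The signed sums over these groups give all non-zero values of $\gamma$. By Lemma 4.1 we can then decide the stability of any triplet $\langle x,y|Z\rangle$. We apply this test to the triplets in Definition 4.2, for each of the at most $\binom m2$ disagreement sets. $\square$

### 5.3 Networks with arbitrary domains

From now on $P$ is given by a Bayesian network with explicit probability tables. A *family* consists of a variable and its parents.

For four configurations $u,v,u',v'$, let $e_i=[u_i=v_i=u'_i=v'_i]$. For a triplet $\langle x,y|Z\rangle$, consider

$$Q=\sum_{a\ne a',\,b\ne b'}\ \sum_{u,v,u',v'}c(u,v)\,c(u',v')\prod_{i\in Z}e_i\prod_{i\in W}(1+e_i).\tag{2}$$

The two products together count the contexts with domain between $Z$ and $ZW$ that all four configurations extend. By (1), $Q$ is the sum of the squares $\delta(\rho)^2$ over all contexts with such a domain and all $a,a',b,b'$. So the triplet is stable iff $Q=0$.

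**Lemma 5.3** *Stability can be decided in polynomial time for networks whose moral graphs have bounded treewidth.*

*Proof.* By Lemma 2.2 it suffices to evaluate (2). Regard $(u_i,v_i,u'_i,v'_i)$ as one variable. For fixed $a,a',b,b'$, the summand is a product of factors on families and on single variables. Variable elimination therefore applies. $\square$

### 5.4 Binary networks

For binary variables, the blocks can be found without computing any marginal probability. Let $o$ be a configuration in the support with $o_Z=z$. For $S\subseteq N\setminus Z$, let $f(S)=P(o^S)/P(o)$, where $o^S$ is $o$ with the variables in $S$ flipped. The procedure is as follows.

1. Let $\pi$ be the partition of $N\setminus Z$ into singletons.
2. Find a smallest set $S$ with $f(S)\ne\prod_{B\in\pi}f(S\cap B)$. If there is none, halt.
3. Merge the parts of $\pi$ that meet $S$, and return to Step 2.

**Lemma 5.4** *The procedure halts after fewer than $n$ merges, with $\pi$ the partition into blocks at $z$. If the tables are strictly positive, every set found in Step 2 lies within a family.*

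*Proof.* We show that each part of $\pi$ remains within a block. Since the blocks are independent, $f(S)=\prod_C f(S\cap C)$, where $C$ runs over the blocks. Suppose that the set $S$ of Step 2 meets two blocks. Then every $S\cap C$ is smaller than $S$, so $f(S\cap C)$ factorises over $\pi$. Multiplying these equations shows that $f(S)$ factorises over $\pi$, a contradiction. So $S$ lies within one block, and Step 3 preserves the property.

Since $f(\varnothing)=1$, the set $S$ meets at least two parts, which bounds the number of merges. On halting, $P(\cdot\,|z)$ factorises over $\pi$, so the parts are the blocks.

Now let the tables be strictly positive, and put $h(S)=\log f(S)-\sum_{B\in\pi}\log f(S\cap B)$. This is a sum of one term for each table, and each term depends only on the intersection of $S$ with that table's family. For the set $S$ of Step 2, $h$ vanishes on all proper subsets, so

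$$0\ne h(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h(S').$$

A table contributes zero to this sum unless its family contains $S$. $\square$

## 6 Complexity of Identification

The class $\mathrm{C_=P}$ consists of the problems that ask whether a sum of exponentially many polynomial-time computable integers is zero. Deciding whether a Boolean circuit accepts exactly half of its inputs is complete for it [5, 17]. The class is not contained in the polynomial hierarchy unless the hierarchy collapses [13].

**Theorem 6.1** *Deciding whether a given triplet $\langle X,Y|Z\rangle$ is stable in the distribution of a given Bayesian network has the following complexity.*

| Maximum number of values | Strictly positive tables | Arbitrary tables |
|---|---|---|
| 2 | coNP-complete; solvable in time $2^{\lvert Z\rvert}\cdot\mathrm{poly}$ | in $\Pi_2^p$; $\Pi_2^p$-hard under randomised reductions |
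| 3 | coNP-hard; in $\mathrm{C_=P}$ | $\mathrm{C_=P}$-complete |
| 4 or more | $\mathrm{C_=P}$-complete | $\mathrm{C_=P}$-complete |

*The hardness results in the last two rows hold with $Z=\varnothing$. In contrast to the first row, deciding whether $\langle x,y|\varnothing\rangle$ merely holds in a strictly positive binary network is $\mathrm{C_=P}$-complete.*

*Proof.* We begin with the upper bounds. Summing (2) over $x\in X$ and $y\in Y$ and clearing denominators gives membership of $\mathrm{C_=P}$. For an ordinary statement $\langle x,y|\varnothing\rangle$, we omit the last product in (2).

For binary networks, a triplet is not stable iff, for some configuration $o$ in the support, a block at $o_Z$ meets both $X$ and $Y$. Step 2 of the procedure can be performed in polynomial time with an NP oracle. Guessing $o$ thus places the complement of the problem in $\mathrm{NP}^{\mathrm{NP}}$. For strictly positive tables, Step 2 need only inspect the subsets of families, whose number is bounded by the size of the tables. The blocks at each $z$ are then found in polynomial time, which gives both remaining upper bounds.

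The lower bounds encode formulas in networks, as is customary since [4], and use one further device. A *relay* with strengths $g_1,\dots,g_s\in[-1,1]$ is a chain of variables $c_0,\dots,c_s$ with values $\pm1$ and tables

$$P(c_j\mid c_{j-1},g_j)=\tfrac12\left(1+\tfrac12\,g_j\,c_{j-1}c_j\right).$$

Here $c_0$ is a fair root, and each $g_j$ is a function of a bounded number of additional parents. For fixed strengths, all $c_j$ are fair and

$$\mathbb E[c_0c_s]=2^{-s}g_1\cdots g_s.\tag{3}$$

If $g_j=0$, the chain falls apart between $c_{j-1}$ and $c_j$.

*Two values, strictly positive.* Given a 3-CNF formula, let $Z$ consist of a fair bit for each of its variables. Let $g_j$ indicate whether clause $j$ is satisfied. If the formula is unsatisfiable, $\langle c_0,c_s|Z\rangle$ splits. Otherwise it fails, by (3).

*Ordinary independence.* Given a circuit with gates of fan-in at most two, take an independent fair bit for every input and every gate. For each gate, let one strength indicate whether its bit is correctly computed from the bits feeding it. Let a last strength be $1$ or $-1$ according to the output bit. By (3), $\mathbb E[c_0c_s]$ is a positive multiple of the number of accepted inputs minus the number of rejected inputs. So $\langle c_0,c_s|\varnothing\rangle$ holds iff the circuit accepts exactly half of its inputs.

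*Four values, strictly positive.* In the preceding network put $y=c_s$, and list the other variables in a topological order $v_1=c_0,v_2,\dots,v_r$. Append a second relay $c_0,d_1,\dots,d_r,x$, with all strengths 1. Merge $v_i$ and $d_i$ into one variable $w_i$ with four values. The result is a strictly positive network with bounded in-degree.

Let $K$ be a non-empty set of merged variables, and let $i$ be its largest index. Given $d_i$, the variable $x$ is independent of $y,v_1,\dots,v_r,d_1,\dots,d_{i-1}$ jointly. So $\langle x,y|K\rangle$ holds. Finally, $\mathbb E[xy]=2^{-r-1}\mathbb E[c_0c_s]$. Hence $\langle x,y|\varnothing\rangle$ is stable iff the circuit accepts exactly half of its inputs.

*Three values, arbitrary tables.* Take a variable with values $0,1,*$ for every input and gate of the circuit, a bit $y$, and a fair bit $x$ that is a parent of all of them. If $x=0$, the inputs are independent fair bits, the gates are computed, and $y$ copies the output. If $x=1$, all circuit variables equal $*$ and $y$ is fair. Observing any circuit variable determines $x$. So $\langle x,y|\varnothing\rangle$ is stable iff it holds, which is the case iff the circuit accepts exactly half of its inputs.

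*Three values, strictly positive.* Satisfiability remains NP-complete for 3-CNF formulas in which every variable occurs at most four times [14]. For each occurrence $\ell$ of a literal, take a root $w_\ell$ that is uniform on $\{-1,0,1\}$. Use a relay with one strength $\frac13\sum_\ell w_\ell$ for each clause, summed over its occurrences, and one strength

$$\tfrac12\prod_{\ell\text{ positive}}[w_\ell=0]+\tfrac12\prod_{\ell\text{ negative}}[w_\ell=0]$$

for each formula variable, with the products taken over the occurrences of that variable.

Each $w_\ell$ appears in two relay factors, one affine in $w_\ell$ and one affine in $[w_\ell=0]$. These two functions are uncorrelated. Summing out $w_\ell$ therefore replaces them by their means $0$ and $\frac13$. Given any observations of roots, the chain is thus a relay with fixed strengths.

Call an occurrence *selected* if it is observed to be non-zero. If all strengths are non-zero, every clause has a selected occurrence and no formula variable has selected occurrences of both signs. The formula is then satisfiable. For an unsatisfiable formula, therefore, the chain falls apart after any observations of roots. Further observations on the chain preserve this, so $\langle c_0,c_s|\varnothing\rangle$ is stable.

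For a satisfiable formula, fix a satisfying assignment and observe the value 1 at one true occurrence in each clause. All strengths are then non-zero, and $c_0$ and $c_s$ are dependent by (3).

*Two values, arbitrary tables.* We reduce from the truth of $\forall a\,\exists b\ \varphi(a,b)$, where $a$ and $b$ are bit strings. By the Valiant–Vazirani lemma [15], suitably chosen random parity constraints on $b$ leave exactly one element of any fixed non-empty set with probability $\Omega(1/|b|)$.

Add such constraints independently to polynomially many copies of $\varphi$. Introducing variables for gates, which preserves the number of solutions, gives 3-CNF formulas $\psi_k(a,b^k)$, $k=1,\dots,R$, with disjoint variable sets $b^k$. If $\varphi(a,\cdot)$ is unsatisfiable, so is every $\psi_k(a,\cdot)$. By a union bound over $a$, we can choose $R$ so that the following holds with probability at least $\frac34$: whenever $\varphi(a,\cdot)$ is satisfiable, some $\psi_k(a,\cdot)$ has exactly one solution.

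Take independent fair bits for $a$, for all $b^k$, and for new variables $p_0,\dots,p_R$. For each $k$, consider the following constraints:

- for each variable in $b^k$: if $p_{k-1}=p_k$, the variable equals $p_k$;
- for each clause of $\psi_k$: if $p_{k-1}\ne p_k$, the clause is satisfied by $(a,\,b^k\oplus p_k)$, where $p_k$ is added modulo 2 to every bit.

Each constraint involves at most five variables. Give the $j$th constraint a deterministic variable $z_j$ that indicates whether it is met. Append a relay with strengths $z_j$, starting at $c_0=p_R$ read as $\pm1$. Let $Z$ consist of $a$ and all $z_j$, and consider $\langle p_0,c_s|Z\rangle$.

If some $z_j=0$, the relay provides a split. Suppose that all $z_j=1$, which has positive probability for every $a$. The conditional distribution is then proportional to the product of the indicators of the constraints and the relay factors.

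Suppose that $\psi_k(a,\cdot)$ has exactly one solution $\beta$. The constraints for $k$ then say precisely that each variable of $b^k$ equals $p_{k-1}$ if its bit in $\beta$ is 1, and equals $p_k$ otherwise. So the distribution splits between $p_{k-1}$ and $p_k$, with $p_0$ and $c_s$ on different sides. If instead no $\psi_k(a,\cdot)$ has a solution, then $p_0=\dots=p_R$ is a fair bit, and $p_0$ and $c_s$ are dependent by (3).

Thus a false sentence never yields a stable triplet, and a true sentence yields one with probability at least $\frac34$. $\square$

In the network that uses the value $*$, every triplet $\langle x,y|i\rangle$ is stable, whether or not $\langle x,y|\varnothing\rangle$ holds. The check in [16, Section 5.3], which infers stability from that of all one-variable extensions, therefore needs the statement itself as a further premise.

## 7 Conclusion

Among binary variables, an independence withstands all further observations only if the distribution decomposes at each value of the conditioning variables. In strictly positive binary networks with few conditioning variables, this makes stability decidable in polynomial time, although a single one of the statements in its definition is $\mathrm{C_=P}$-complete to decide. With larger domains the decomposition can fail, but the whole stable part remains computable from a table in polynomial time.

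These results concern exact independence in a given distribution. They do not address the derivation of stable statements from a generating set by axioms. The exact complexity for strictly positive ternary networks also remains open: the problem is coNP-hard and lies in $\mathrm{C_=P}$.

## References

[1] A. Becker, D. Geiger and C. Meek (2000). Perfect tree-like Markovian distributions. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*.

[2] M.W. Birch (1963). Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society, Series B*, 25.

[3] C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller (1996). Context-specific independence in Bayesian networks. *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*.

[4] G.F. Cooper (1990). The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42.

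[5] S. Fenner, L. Fortnow and S. Kurtz (1994). Gap-definable counting classes. *Journal of Computer and System Sciences*, 48.

[6] F. Matúš (1992). Ascending and descending conditional independence relations. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*.

[7] M. Niepert, D. Van Gucht and M. Gyssens (2010). Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning*, 51.

[8] J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[9] Y. Sagiv, C. Delobel, D.S. Parker and R. Fagin (1981). An equivalence between relational database dependencies and a fragment of propositional logic. *Journal of the ACM*, 28.

[10] A. Shpilka and I. Volkovich (2010). On the relation between polynomial identity testing and finding variable disjoint factors. *Proceedings of ICALP 2010*.

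[11] D.W. Soh and S. Tatikonda (2014). Testing unfaithful Gaussian graphical models. *Advances in Neural Information Processing Systems*, 27.

[12] M. Studený (1989). Multiinformation and the problem of characterization of conditional independence relations. *Problems of Control and Information Theory*, 18.

[13] S. Toda and M. Ogiwara (1992). Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 21.

[14] C.A. Tovey (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8.

[15] L.G. Valiant and V.V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

[16] P. de Waal and L.C. van der Gaag (2004). Stable independence and complexity of representation. *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4120.

[17] K.W. Wagner (1986). The complexity of combinatorial problems with succinct input representation. *Acta Informatica*, 23.
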